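# The Price of Relying on the Metrics of Evaluated Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

An evaluator who does not know that a metric exists must rely on the evaluated agent to disclose it. *How much welfare does this reliance cost?* We study the posted-price agency game of Wang, Jordan, Ligett and McAfee. We let the agent commit to any garbling of a finite-valued metric, and break pricing ties in the agent's favor. For a single task of known value, and for every joint distribution of cost and metric, the agent's preferred garbling attains at least half the welfare of the best garbling. The constant one half cannot be improved. In contrast, banning the metric, compelling its disclosure, and the randomized response of the original model can all lose nearly everything. If cost has a log-concave CDF given each value of the metric, the agent's choice attains *first-best* welfare up to $2e-1$ times the principal's profit without the metric. Finally, if the task is drawn at random after the garbling is fixed, the worst-case welfare ratio for $n$-valued metrics is $\Theta(\sqrt{\log n})$. The upper bound comes from a single garbling that depends only on $n$.

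## 1 Introduction

> *"Half a loaf is better than no bread." (Proverb)*

Drivers, hospitals and software developers often know which measurable quantities predict the difficulty of their work. The platforms and regulators that pay them may not. Wang et al. (2025) model this as a game in which an agent decides whether to make a cost-correlated metric observable, and a principal then sets prices using whatever was disclosed. They give conditions under which the agent reveals or conceals a metric, and show that adding noise can benefit both parties.

These results describe what the agent wants. They leave open whether relying on the agent works well. The agent discloses only what raises its own rent, and might suppress a metric on which most of the gains from trade depend.

The answer is known when the metric *equals* the cost. Bergemann, Brooks and Morris (2015) show that the agent's favorite garbling is then fully efficient. Their construction sorts agents by their exact costs, which a noisy metric cannot do, and full efficiency fails under noise (Cummings et al., 2020). To our knowledge, no constant welfare guarantee was known for the agent's choice with a general metric.

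We prove such a guarantee. For a single task, let $\Pi_{\rm rev}$ and $\Pi_{\rm con}$ be the principal's profits with and without the metric. However noisy the metric is, the agent has a garbling worth at least

$$\Pi_{\rm rev}-2\,\Pi_{\rm con}$$

to itself. Thus a metric that is very valuable to the evaluator is also very valuable to the evaluated. The garbling is simple: hard tasks are labeled truthfully, and easy tasks receive the label of a random hard task.

**Our results are as follows.** They concern finite-valued metrics, an agent who can commit to any garbling, and pricing ties broken in the agent's favor. The first three are for a single task of known value.

1. Every agent-optimal garbling attains half the welfare of the best garbling, and one half is the exact worst case (Theorems 1 and 2).
2. Concealment, revelation and the randomized response of Wang et al. have no such guarantee, even for binary metrics (Proposition 1).
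3. With log-concave conditional cost CDFs, the agent's choice is within $(2e-1)\Pi_{\rm con}$ of the welfare obtained when cost is observed exactly (Theorem 3).
4. If an $n$-valued metric must be garbled before a random task is drawn, the worst-case ratio is $\Theta(\sqrt{\log n})$. The lower bound holds even if only the principal's value is random (Theorems 4 and 5).

## 2 Related Work

*Agency games and disclosure.* Our game is that of Wang et al. (2025), with their one-parameter family of garblings replaced by all garblings. They show that agent-optimal garbling weakly improves on concealment, whereas we compare it with the best use of the metric. Deng and Li (2026) obtain a $1/e$ welfare guarantee in a hidden-action model where the agent discloses a set of actions. Ichihashi (2020) and Ali, Lewis and Vasserman (2023) study consumer-controlled disclosure with product recommendations and with hard evidence, respectively.

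*Price discrimination with imperfect data.* Reading the principal as a seller and the agent as a buyer turns a garbling into a market segmentation. Cummings et al. (2020) extend the model of Bergemann et al. (2015) to a designer with a noisy signal, and compute optimal segmentations by linear programming. In such a setting, Farboodi, Haghpanah and Shourideh (2025) characterize when information monotonically raises or lowers surplus. Our theorems bound the inefficiency of the consumer-optimal segmentation in the model of Cummings et al.

Bergemann, Castro and Weintraub (2022) prove $\Pi_{\rm rev}\le2\Pi_{\rm con}$ when segment profits are concave with a common support. Theorem 1 shows that without these assumptions, any excess over $2\Pi_{\rm con}$ can be turned into surplus for the agent.

*Uncertainty about the principal.* Arieli et al. (2024) bound the regret of a designer who does not know the seller's cost. Deng et al. (2026) characterize the attainable outcomes when that cost is random. In both papers the designer observes the buyer's value exactly. Section 5 allows an arbitrarily noisy metric.

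*Techniques.* Diluting a favorable message with other states is the basic device of Bayesian persuasion (Kamenica and Gentzkow, 2011). Our examples adapt the equal-revenue markets used by Bergemann et al. (2015). Guessing a scale among powers of two is standard in approximate pricing (e.g., Balcan, Blum and Mansour, 2008). Theorem 3 uses a truncated form of the factor-$e$ bound between welfare and revenue under a monotone hazard rate (see Dhangwatnotai, Roughgarden and Yan, 2015).

## 3 Agency Game with Arbitrary Garbling

A principal has value $b>0$ for a task that costs the agent $C\ge0$. The agent knows of a metric $X$ with $n$ possible values. The joint distribution of $(C,X)$ is arbitrary, and both parties are risk neutral.

A *garbling* $g$ produces a message $Y$ in a finite set, with probabilities $g(y\mid x)$, independently of $C$ given $X$. The timing is:

1. The agent commits to $g$, and the principal learns the joint distribution of $(C,Y)$.
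2. The principal posts a price for each message, choosing the highest price if several are optimal.
3. The variables are realized. The agent completes the task if $C$ is at most the price for $Y$.

Concealment is a constant $Y$, and revelation is $Y=X$.

### 3.1 Optimal Contracts

We describe a price $p$ by the principal's *margin* $m=b-p$, and call $b-C$ the *surplus*. For $m\ge0$, let

$$D_x(m)=\mathbb P(X=x,\ b-C\ge m),\qquad \Pi_x(m)=mD_x(m),\qquad V_x(m)=\int_m^\infty D_x(u)\,du .$$

Then $\Pi_x$ and $V_x$ are the contributions of $x$ to the principal's profit and the agent's rent. They include the probability of $x$. Their sum is

$$W_x(m)=\mathbb E\big[(b-C)\,\mathbf 1\{X=x,\ b-C\ge m\}\big].$$

Both $V_x$ and $W_x$ are nonincreasing, so

$$\Pi_x(m)\le W_x(s)\quad\text{for all } m\ge s. \tag{1}$$

For a nonnegative vector $\nu$, write $\Pi_\nu=\sum_x\nu_x\Pi_x$, and likewise $D_\nu,V_\nu,W_\nu$. We omit the subscript when $\nu$ is the all-ones vector. Let $m(\nu)$ be the smallest maximizer of $\Pi_\nu$.

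A message $y$ corresponds to the vector $\nu^y=(g(y\mid x))_x$, and these vectors sum to the all-ones vector. The utilities under $g$ are

$$\Pi_{\rm garb}(g)=\sum_y\Pi_{\nu^y}(m(\nu^y)),\qquad V_{\rm garb}(g)=\sum_yV_{\nu^y}(m(\nu^y)),$$

and welfare is $W_{\rm garb}=\Pi_{\rm garb}+V_{\rm garb}$. Put

$$r_x=\max_m\Pi_x(m),\qquad \Pi_{\rm rev}=\sum_xr_x,\qquad \Pi_{\rm con}=\max_m\Pi(m).$$

The principal can ignore $Y$, and cannot do better than by observing $X$. Hence every garbling satisfies

$$\Pi_{\rm con}\le\Pi_{\rm garb}(g)\le\Pi_{\rm rev}. \tag{2}$$

### 3.2 Benchmarks

A garbling is *agent-optimal* if it maximizes $V_{\rm garb}$. Our main benchmark is $W^*=\max_gW_{\rm garb}(g)$, the welfare obtained by a planner who knows the metric and controls its disclosure. Both maxima are attained (Appendix A). The benchmark $W^*$ is at least the welfare $W_{\rm rev}$ under revelation, and at most the first-best welfare $W_{\rm fb}=\mathbb E(b-C)^+$.

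## 4 Welfare Effects of Agent-Controlled Garbling

### 4.1 Concealment, Revelation and Randomized Response

For binary $X$, Wang et al. let $Y=X$ with probability $\varepsilon$, and otherwise draw $Y$ independently from the marginal distribution of $X$. This family contains concealment ($\varepsilon=0$) and revelation ($\varepsilon=1$). It can fail even when a planner chooses $\varepsilon$.

**Proposition 1** (No guarantee from these rules). *For every $\eta>0$, there is an instance with a binary metric in which every $\varepsilon\in[0,1]$ gives welfare at most $\eta W^*$.*

In the example, a rare label marks hard tasks. High welfare requires attaching that label to many easy tasks, but not to all of them.

### 4.2 Agent's Garbling Incentives

Suppose the agent wants every price to be at least $b-s$. Define

$$d_x(s)=r_x-\sup_{m>s}\Pi_x(m),\qquad d(s)=\sum_xd_x(s).$$

Thus $d(s)$ is what a fully informed principal would lose by always paying less than $b-s$. Call $x$ *hard* if $d_x(s)>0$, and *easy* otherwise.

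**Definition 1** (One-sided garbling). Suppose $d(s)>0$. The garbling $g_s$ reports $Y=X$ if $X$ is hard. If $X$ is easy, it reports each hard value $y$ with probability $d_y(s)/d(s)$.

**Lemma 1** (Garbling creates a price floor). *If $d(s)\ge\Pi_{\rm con}>0$, then every message of $g_s$ receives a price of at least $b-s$.*

After message $y$, paying less than $b-s$ loses at least $d_y(s)$ on the hard tasks. The easy tasks are spread so that they never repay this loss. Choosing the highest floor allowed by the lemma gives our main inequality.

**Theorem 1** (The agent can capture the value of a metric). *In every instance, some garbling $g$ satisfies*

$$V_{\rm garb}(g)\ge\Pi_{\rm rev}-2\Pi_{\rm con}.$$

*If $\Pi_{\rm con}>0$, one can take $g=g_s$ with $s=\min\{u\ge0:d(u)\ge\Pi_{\rm con}\}$.*

### 4.3 Total Welfare Consequences

The planner cannot give the agent more rent than the agent obtains for itself. Theorem 1 limits the profit that the planner can give the principal. Together these facts bound $W^*$.

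**Theorem 2** (The price of reliance is two).

*(a) In every instance, every agent-optimal garbling $g$ satisfies $W_{\rm garb}(g)\ge W^*/2$.*

*(b) For every $n\ge2$ and $\eta>0$, there is an instance with an $n$-valued metric in which every agent-optimal garbling $g$ satisfies*

$$W_{\rm garb}(g)\le\Big(\frac n{2n-1}+\eta\Big)W_{\rm rev}.$$

In the instances of part (b), the lost welfare comes from tasks that are completed only when a value of the metric is revealed exactly. The principal keeps all the surplus from those tasks, and the agent gives them up for a very small gain elsewhere.

**Remark.** Part (a) extends to metrics with infinitely many values, whenever an agent-optimal garbling exists. To compare with a garbling $g'$, apply Theorem 1 to the finite-valued message of $g'$. A garbling of that message is a garbling of $X$.

### 4.4 Log-Concave Costs

Wang et al. use log-concavity of the cost CDF as a regularity condition. We impose it only conditionally on the metric.

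**Assumption 1.** For each $x$, the function $c\mapsto\mathbb P(C\le c\mid X=x)$ is log-concave on $\mathbb R$.

This covers point masses and uniform, exponential and Weibull distributions, as well as their shifts.

**Theorem 3** (Near first-best welfare). *Under Assumption 1, every agent-optimal garbling $g$ satisfies*

$$V_{\rm garb}(g)\ge W_{\rm fb}-2e\,\Pi_{\rm con},\qquad W_{\rm garb}(g)\ge W_{\rm fb}-(2e-1)\Pi_{\rm con}.$$

The bound is informative when a single price earns a small share of the available surplus. In that case, the agent's disclosure of a noisy metric is almost as efficient as exact observation of cost.

## 5 Garbling Before the Task Is Known

### 5.1 Agency Game with a Random Task

A metric may be disclosed once and then used in many contracts. Suppose that after $g$ is fixed, a task $\omega$ is drawn from a finite distribution, independently of $(X,Y)$. The task determines $b$ and the distribution of $C$ given $X$. Prices may depend on both $\omega$ and $Y$.

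All utilities, including $\Pi_{\rm con}$ and $\Pi_{\rm rev}$, are now expectations over $\omega$. The planner also chooses one garbling for all tasks. Inequality (2) still holds. However, Definition 1 no longer applies, because a value that is hard for one task may be easy for another.

### 5.2 One Garbling for Every Task

**Definition 2** (Score garbling). Let $K=\lceil\log_2(20n)\rceil$. Give each value $x$ an independent score $Z_x$, equal to $2^j$ with probability $2^{-j}/K$ for $j=1,\dots,K$, and equal to $0$ otherwise. With probability $1/2$, replace the score of the true value by a uniform draw from $\{2,4,\dots,2^K\}$. The garbling $g^{(n)}$ reports the vector of scores.

This rule uses no information about costs, tasks or the distribution of $X$. An unusually high score makes the principal give great weight to one value, which is often not the true one. When that value is hard for the task at hand, the price rises.

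**Theorem 4** (Guarantee for random tasks). *For every $n$-valued metric and every finite distribution of tasks,*

$$\Pi_{\rm rev}\le\big(2560+26\sqrt K\big)\big(V_{\rm garb}(g^{(n)})+\Pi_{\rm con}\big).$$

*Consequently, every agent-optimal garbling has welfare at least $W^*/(2561+26\sqrt K)$.*

### 5.3 A Matching Lower Bound

We have not optimized the constants, but the order of growth is exact.

**Theorem 5** (The square root is necessary). *There is an absolute constant $c$ with the following property. For all sufficiently large $n$, there is an instance with an $n$-valued metric, in which $b$ is random and independent of $(C,X)$, such that every agent-optimal garbling is uninformative and has welfare at most $c\,W_{\rm rev}/\sqrt{\log n}$.*

The instance contains tasks that depend on random subsets of the metric's values, at about $\log n$ different densities. No message earns much rent at many densities at once.

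## 6 Conclusions and Future Work

For a single task, an agent who can commit to any garbling preserves at least half of the attainable welfare. Neither a ban nor a disclosure mandate has a comparable guarantee. The loss grows when one disclosure must serve many tasks, but only as the square root of the number of bits in the metric.

These guarantees concern total welfare. The principal is never worse off than under concealment, but may gain nothing. We have not determined the best coefficient of $\Pi_{\rm con}$ in Theorems 1 and 3, or the exact single-task ratio for fixed $n$. Competition among agents who each control a metric is another open direction.

## Appendix A: Additional Notation and Preliminaries

Write $|\nu|=\sum_x\nu_x$. The *rent of a message* $\nu$ is $V_\nu(m(\nu))$. It is positively homogeneous in $\nu$.

**Existence of optima.** Each $D_x$ is nonincreasing, left-continuous and zero above $b$. So $\Pi_\nu$ is left-continuous and upper semicontinuous, and $m(\nu)\in[0,b]$ exists.

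If $\nu^k\to\nu$, then $\Pi_{\nu^k}\to\Pi_\nu$ and $V_{\nu^k}\to V_\nu$ uniformly. Every limit point of $m(\nu^k)$ therefore maximizes $\Pi_\nu$ and is at least $m(\nu)$. Hence the rent of a message is upper semicontinuous in $\nu$, and its profit is continuous.

On a finite state space, a bounded upper semicontinuous function of the posterior has an optimal signal with finitely many messages (Kamenica and Gentzkow, 2011). So agent-optimal and welfare-optimal garblings exist, also with random tasks.

**Describing examples.** We specify examples by giving each $x$ nonnegative masses at finitely many positive surplus levels. To obtain an instance, take $b$ at least the largest level, multiply all masses by a small common constant, and put the remaining probability at surplus $0$. This scales all utilities equally, and allows any full-support marginal for $X$. A message with positive profit always receives a margin equal to one of the levels.

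## Appendix B: Proofs from Section 4

If $\Pi_{\rm con}=0$, all utilities vanish and the guarantees are trivial. We assume $\Pi_{\rm con}>0$.

### B.1 Proof of Proposition 1

Fix a positive integer $L$ and let $b=2^{L+3}$. Value $1$ has mass $1$ at surplus $1$. Value $0$ has mass $2^{-k}$ at $2^k$ for $k=1,\dots,L$, and mass $4/b$ at $b$. Take $\theta=\mathbb P(X=1)=1/(L+4)$. Then

$$\Pi_1\le1,\qquad \Pi_0(m)\le\tfrac52\ \text{ for } m\le2^L,\qquad r_0=\Pi_0(b)=4,\qquad W_0(0)=L+4.$$

For any $\varepsilon$, the message $Y=0$ has $\nu_0\ge\nu_1$. Its margin is therefore $b$, and its welfare is at most $4$. The message $Y=1$ has $\nu_0\le\theta$, so its welfare is at most $1+\theta(L+4)=2$. Total welfare is at most $6$.

Now take a garbling that has a message with $\nu_1=1$ and $\nu_0=1/4$. Margin $1$ earns more than $1$, and larger margins earn at most $1$. All the surplus in this message is realized, so $W^*\ge L/4$. Let $L\to\infty$. ∎

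### B.2 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Write $d_y=d_y(s)$. After message $y$, a margin $m>s$ earns

$$\Pi_y(m)+\frac{d_y}{d(s)}\sum_{x\text{ easy}}\Pi_x(m)\le(r_y-d_y)+\frac{d_y}{d(s)}\Pi_{\rm con}\le r_y.$$

Since $d_y>0$, a maximizer of $\Pi_y$ lies in $[0,s]$. It earns at least $r_y$ after this message. So the smallest optimal margin is at most $s$. ∎

*Proof of Theorem 1.* The function $d$ is nondecreasing and right-continuous, with $d(0)=0$ and $d(b)=\Pi_{\rm rev}\ge\Pi_{\rm con}$. So the stated $s$ exists and is positive.

For $u<s$ we have $d(u)<\Pi_{\rm con}$. Letting $u\uparrow s$ and using left-continuity of $\Pi_x$ gives

$$\sum_x\Big(r_x-\max_{m\ge s}\Pi_x(m)\Big)\le\Pi_{\rm con}. \tag{3}$$

By (1) and (3), $W(s)\ge\Pi_{\rm rev}-\Pi_{\rm con}$. By Lemma 1, every margin under $g_s$ is at most $s$. Therefore

$$V_{\rm garb}(g_s)\ge\sum_yV_{\nu^y}(s)=V(s)=W(s)-\Pi(s)\ge\Pi_{\rm rev}-2\Pi_{\rm con}. \tag{4}$$

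∎

### B.3 Proof of Theorem 2

*Part (a).* Let $g$ be agent-optimal and let $g'$ be any garbling. By optimality, (2) and Theorem 1,

$$W_{\rm garb}(g')\le V_{\rm garb}(g)+\Pi_{\rm rev}\le2V_{\rm garb}(g)+2\Pi_{\rm con}\le2W_{\rm garb}(g).$$

*Part (b).* Let $N=n-1$ and label the values $0,1,\dots,N$. Take $M$ large and $b=M^{N+2}$.

**Large levels.** Each value $i\ge1$ has mass $M^{-i}$ at $M^i$ and mass $M^{-N-2}$ at $M^{N+1}$. These two atoms have total surplus $w=1+1/M$. Let $a_i$ be their total mass, and let $a=\sum_ia_i$. Value $0$ has mass $z=Ma/(b-M)$ at $b$. Then

$$\Pi(M)=M(a+z)=bz=\Pi(b),$$

and $bz\to1$ as $M\to\infty$.

For large $M$ we have $\Pi(M^{N+1})=(N+bz)/M\le1$. For $1\le k\le N$ we have $\Pi(M^k)=1+\Pi(M^{k+1})/M$. Downward induction gives $\Pi(M)\ge\Pi(M^2)\ge\dots\ge\Pi(M^{N+1})$. So $M$ maximizes $\Pi$ among the large levels.

**Small levels.** For $\delta\in(0,1)$, give each $i\ge1$ a further atom at $\delta^i$, of mass $\Pi_i(M^i)/\delta^i-a_i>0$. Then $\Pi_i(\delta^i)=\Pi_i(M^i)$, and profits at the large levels are unchanged.

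Fix $i\ge1$ and $j\ne i$. If $1\le j<i$, then $\Pi_j(\delta^i)=\delta^{i-j}\Pi_j(M^j)$. Otherwise $\Pi_j(\delta^i)$ is $\delta^ia_j$ or $\delta^iz$. In each case it tends to $0$ with $\delta$, whereas $\Pi_j(M^i)$ is positive and independent of $\delta$. Choose $\delta$ so small that

$$\Pi_j(\delta^i)<\Pi_j(M^i)\quad\text{for all } i\ge1,\ j\ne i.$$

Then a nonzero message $\nu$ can receive margin $\delta^i$ only if it is supported on $i$ alone.

**The agent's choice.** Let $\lambda(\nu)=w\sum_{i\ge1}\nu_i$. A message with margin $\delta^i$ has rent $\nu_i(w-\delta^ia_i)<\lambda(\nu)$. A message whose margin $m$ is a large level has rent

$$W_\nu(m)-\Pi_\nu(m)\le\lambda(\nu)+\nu_0bz-\Pi_\nu(b)=\lambda(\nu).$$

Summing over messages, every garbling has rent at most $Nw$. The inequality is strict if a small margin is ever used.

Concealment has margin $M$ and rent $Nw+bz-\Pi(M)=Nw$. So no agent-optimal garbling uses a small margin, and each has welfare at most $Nw+bz$.

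Under revelation, each $i\ge1$ receives margin $\delta^i$, so

$$W_{\rm rev}=bz+\sum_{i=1}^N\big(w+\Pi_i(M^i)-\delta^ia_i\big).$$

As $M\to\infty$, we have $Nw+bz\to n$ and $W_{\rm rev}\to2n-1$. ∎

### B.4 Proof of Theorem 3

Take $s$ as in Theorem 1, and let $\rho_x=\max_{m\le s}\Pi_x(m)$ and $\rho_x'=\max_{m\ge s}\Pi_x(m)$.

Under Assumption 1, $D_x$ and $\Pi_x$ are log-concave, so $\Pi_x$ is quasi-concave. The larger of $\rho_x,\rho_x'$ is $r_x$, and the smaller is at most $\Pi_x(s)$. By (3),

$$\sum_x\rho_x\le\sum_x(r_x-\rho_x')+\Pi(s)\le2\Pi_{\rm con}.$$

We claim that $\int_0^sD_x\le e\rho_x$. This is clear if $\rho_x=0$. Otherwise, the convex sets

$$\{(m,u):0<m\le s,\ u\le\log D_x(m)\}\quad\text{and}\quad\{(m,u):m>0,\ u>\log(\rho_x/m)\}$$

are nonempty and disjoint, so a line separates them. The line is not vertical, since the second set contains points with every $m>0$. Its slope is negative, since $\log(\rho_x/m)\to-\infty$.

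Write the line as $u=\alpha-m/a$ with $a>0$. Evaluating at $m=a$ gives $\alpha-1\le\log(\rho_x/a)$. Hence

$$\int_0^sD_x\le\int_0^\infty e^{\alpha-m/a}\,dm=ae^\alpha\le e\rho_x.$$

By (4), an agent-optimal garbling has rent at least

$$V(s)=W_{\rm fb}-\sum_x\int_0^sD_x\ge W_{\rm fb}-2e\,\Pi_{\rm con}.$$

The welfare bound follows from (2). ∎

## Appendix C: Proofs from Section 5

### C.1 Proof of Theorem 4

Fix a task. Write $r$, $\pi$ and $U$ for its values of $\Pi_{\rm rev}$, $\Pi_{\rm con}$ and $V_{\rm garb}(g^{(n)})$. We will show that if $r\ge4\pi>0$, then

$$U\ge\frac{r^2}{2560\max\{K\pi,r\}}. \tag{5}$$

**Step 1: Reduction to independent scores.** Probabilities below refer to the independent scores $Z$, before any replacement. These satisfy, for $z>0$,

$$\mathbb EZ_x=1,\qquad \mathbb P(Z_x>z)\le\frac2{Kz},\qquad \mathbb E\big[Z_x^2\mathbf 1\{Z_x\le z\}\big]\le\frac{2z}K. \tag{6}$$

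Given $X=x$, the garbling reports a vector $\zeta$ with probability $\mathbb P(Z=\zeta)(1+\zeta_x)/2$. So for every $s\ge0$,

$$U=\tfrac12\,\mathbb E\,V_{1+Z}\big(m(1+Z)\big)\ge\tfrac12V(s)\,\mathbb P\big(m(1+Z)\le s\big). \tag{7}$$

The function $V$ is continuous, with $V(0)\ge r$ and $V(b)=0$. Choose $s>0$ with $V(s)=r/4$, and write $d_x=d_x(s)$. By (1),

$$\sum_xd_x\ge r-V(s)-\Pi(s)\ge r/2.$$

Let $S=\max\{\pi,r/K\}$. Since $K\ge5$, we have $d_x\le r_x\le S\le r/4$.

**Step 2: The scores are usually moderate.** Let $G$ be the event that

- (i) $Z_xr_x\le8S$ for every $x$, and
- (ii) $\sum_xZ_x\Pi_x(m)\le18S$ for every $m\ge s$.

By (6), condition (i) fails with probability at most $r/(4KS)\le1/4$.

Let $T(m)=\sum_xZ_x\mathbf 1\{Z_xr_x\le8S\}\Pi_x(m)$. Then $\mathbb ET(m)\le\pi\le S$, and

$$\operatorname{Var}T(m)\le\sum_{x:r_x>0}\Pi_x(m)^2\frac{16S}{Kr_x}\le\frac{16S\,\Pi(m)}K.$$

Chebyshev's inequality gives $\mathbb P(T(m)>9S)\le\Pi(m)/(4KS)$. Since $\Pi(2m)\le2\int_m^{2m}D$,

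$$\sum_{j\ge0}\Pi(2^js)\le\Pi(s)+2V(s)\le r.$$

So with probability at least $3/4$, we have $T(2^js)\le9S$ for all $j\ge0$. For $m\in[2^js,2^{j+1}s]$ we have $T(m)\le2T(2^js)$. Therefore $\mathbb P(G)\ge1/2$.

**Step 3: One large score raises the price.** Let $G_y$ be the event that (i) and (ii) hold with $Z_y$ replaced by $0$. It contains $G$ and is independent of $Z_y$. Put

$$E_y=G_y\cap\{Z_yd_y\ge20S\}.$$

These events are disjoint, since on $E_y$ the value $y$ is the only one that violates (i). On $E_y$, any margin $m>s$ satisfies

$$\Pi_{1+Z}(m)\le(1+Z_y)(r_y-d_y)+\pi+18S<(1+Z_y)r_y.$$

A maximizer of $\Pi_y$ earns at least the right side. So $m(1+Z)\le s$ on $E_y$.

Suppose $d_y\ge r/(4n)$. Then $20\le20S/d_y\le20n\le2^K$. Some possible score lies in $[20S/d_y,40S/d_y)$, so

$$\mathbb P(E_y)\ge\frac12\cdot\frac{d_y}{40SK}.$$

These values $y$ have $\sum_yd_y\ge r/4$. Hence $\mathbb P(m(1+Z)\le s)\ge r/(320SK)$, and (7) gives (5).

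**Step 4: Averaging over tasks.** By (5), every task satisfies

$$r\le\max\big\{4\pi,\ 2560U,\ \sqrt{2560K\pi U}\big\}\le(2560+26\sqrt K)(U+\pi).$$

Taking expectations proves the first claim.

If $g$ is agent-optimal, then $V_{\rm garb}(g^{(n)})+\Pi_{\rm con}\le W_{\rm garb}(g)$ and $W^*\le V_{\rm garb}(g)+\Pi_{\rm rev}$. The second claim follows. ∎

### C.2 Proof of Theorem 5

We first build tasks on which the metric is valuable to the principal but not to the agent. We then add a task that penalizes all disclosure. Finally, we combine the tasks into one cost distribution.

**Ladder tasks.** Label the values $1,\dots,n$. Let $L$ be the largest integer with $L^22^{L^2}\le n$, so $L=\Theta(\sqrt{\log n})$. Set

$$\delta=1-e^{-1/(2L)},\qquad v_\ell=\delta^{-\ell},\qquad q_t=2^{-t}/L.$$

Draw $t$ uniformly from $\{1,\dots,L^2\}$. Then draw independent Bernoulli$(q_t)$ variables $\xi_{x\ell}$ for $1\le x\le n$ and $1\le\ell\le L$. In the task $(t,\xi)$, value $x$ has mass $\xi_{x\ell}e^{\ell/L}/(q_tv_\ell)$ at surplus $v_\ell$.

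**Lemma 2.** *Let $\Lambda=2200$. In expectation over the ladder tasks, $\Pi_{\rm rev}\ge3nL/4$, $\Pi_{\rm con}\le4en$, and every message $\nu$ has rent at most $\Lambda|\nu|$.*

*Proof.* Fix $t$ and $\nu$, and write $q=q_t$. Put

$$A_\ell=\frac1q\sum_x\nu_x\xi_{x\ell},\qquad P_\ell=e^{\ell/L}A_\ell.$$

The $A_\ell$ are independent and identically distributed, and $\Pi_\nu(v_\ell)=P_\ell+\delta\,\Pi_\nu(v_{\ell+1})$.

Let $v_J$ be the chosen margin, setting $J=L$ if all $A_\ell$ vanish. Optimality gives

$$P_J\ge(1-\delta)\Pi_\nu(v_J)\ge(1-\delta)P_j\quad\text{for all } j.$$

Consequently,

$$\Pi_\nu(v_J)\le2e\max_\ell A_\ell,\qquad A_J\ge e^{(j-J)/(2L)}A_j\quad\text{for } j>J. \tag{8}$$

*Profits.* A value $x$ has $\xi_{x\ell}=1$ for some $\ell$ with probability at least $Lq-(Lq)^2/2\ge3Lq/4$. In that case $r_x\ge1/q$. This gives the bound on $\Pi_{\rm rev}$.

For the all-ones vector, $A_\ell$ has mean $n$ and variance at most $n/q$. Since $L/q\le n$,

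$$\mathbb E\max_\ell A_\ell\le n+\sqrt{Ln/q}\le2n.$$

With (8), this gives the bound on $\Pi_{\rm con}$.

*Heavy and light values.* By homogeneity and symmetry, assume $|\nu|=1$ and $\nu_1\ge\dots\ge\nu_n$. Define

$$\tau_t=\max\Big\{\tau\ge0:\ q_t\sum_x\min\{\nu_x,\tau\}\ge\tau\Big\}.$$

Equality holds at $\tau_t$. Since $q_{t+1}=q_t/2$, we have $\tau_{t+1}\le\tau_t$, and the equality then gives $\tau_{t+1}\le\tau_t/2$.

Write $\tau=\tau_t$ and $\mu=\tau/q=\sum_x\min\{\nu_x,\tau\}$. Call $x$ *heavy* if $\nu_x>\tau$, and *light* otherwise. Let $k$ be the number of heavy values and let $\beta=qk$. The defining inequality fails just above $\tau$, so $\beta<1$. Put

$$Q_t=\sum_{x\text{ light}}\frac{\nu_x^2}\tau+k\tau,$$

with $Q_t=0$ if $\tau=0$.

When $\nu_x,\tau_t>0$, value $x$ contributes $\nu_x\min\{\nu_x/\tau_t,\tau_t/\nu_x\}$ to $Q_t$. Summing two geometric series for each $x$ gives

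$$\sum_tQ_t\le4. \tag{9}$$

Split $A_\ell=A_\ell'+A_\ell''$ into its light and heavy terms. Using $\operatorname{Var}A_\ell'\le\sum_{x\text{ light}}\nu_x^2/q$ and $\mu\beta=k\tau$, we obtain

$$\mathbb EA_\ell'=\mu(1-\beta),\qquad \mathbb P(A_\ell''\ne0)\le\beta,\qquad \operatorname{Var}A_\ell'+\mu^2\beta\le\mu Q_t. \tag{10}$$

The rent is at most $\sum_{j>J}P_j\le e\sum_{j>J}A_j$. By (8), $A_j\le A_J$ for $j>J$, so

$$\sum_{j>J}A_j\le2\mu(L-J)+\sum_{i<j}\min\big\{(A_i-2\mu)^+,(A_j-2\mu)^+\big\}. \tag{11}$$

*The first term of (11).* We may assume $\mu>0$. Let $\Delta_\ell=\min\{1,|A_\ell-\mu|/\mu\}$. By (10),

$$\mathbb E\Delta_\ell^2\le\beta+\beta^2+\frac{\operatorname{Var}A_\ell'}{\mu^2}\le\frac{2Q_t}\mu.$$

Suppose $L-J=h\ge1$. Then (8) gives $A_J\ge(1+h/(2L))A_L$. This forces $\max\{\Delta_J,\Delta_L\}\ge h/(5L)$, because $(1+u)/(1-u)\le1+5u/2$ for $0\le u\le1/5$.

Since $\sum_{1\le h\le z}h\le z^2$ for all $z\ge0$,

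$$\mathbb E(L-J)\le2\sum_{h\ge1}h\,\mathbb P(5L\Delta_1\ge h)\le50L^2\,\mathbb E\Delta_1^2.$$

So the first term has expectation at most $200L^2Q_t$.

*The second term of (11).* We have $(A_\ell-2\mu)^+\le A_\ell''+(A_\ell'-2\mu)^+$. If $\mu=0$, then $A_\ell'=0$. If $\mu>0$, then

$$(A_\ell'-2\mu)^+\le(A_\ell'-\mathbb EA_\ell')^2/\mu.$$

In both cases $\mathbb E(A_\ell'-2\mu)^+\le Q_t$.

The minimum of two nonnegative numbers is subadditive in each argument. So for $i\ne j$,

$$\mathbb E\min\{A_i'',A_j''\}\le q\sum_{x,x'\le k}\min\{\nu_x,\nu_{x'}\}\le2q\sum_{x\le1/q}x\nu_x.$$

Each pair in (11) thus contributes at most $2Q_t+2q\sum_{x\le1/q}x\nu_x$ in expectation. There are at most $L^2/2$ pairs.

*Summing over $t$.* Given $t$, the expected rent is at most

$$eL^2\Big(201\,Q_t+q_t\sum_{x\le1/q_t}x\nu_x\Big).$$

For each $x$, the $q_t$ that are at most $1/x$ sum to at most $2/x$. With (9), the sum of these bounds over $t$ is at most $806eL^2<\Lambda L^2$. Averaging over the $L^2$ values of $t$ proves the lemma. ∎

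**The penalty task.** Use the levels $u_0=1$ and $u_k=2+(k-1)/n$ for $1\le k\le n$. Choose masses so that

$$\Pi_x(u_0)=5\Lambda,\qquad \Pi_x(u_k)=5\Lambda\Big(1+\sigma\big(\mathbf 1\{x=k\}-\tfrac1n\big)\Big)\quad(k\ge1).$$

For small $\sigma\in(0,1/2)$, the numbers $\Pi_x(u_k)/u_k$ are positive and decreasing in $k$, so such masses exist. The total surplus of this task is at most $15\Lambda n$. Write $V^0_\nu$ for its rent function.

If all coordinates of a nonzero message $\nu$ are equal, then all levels tie and the rent is $V^0_\nu(1)$. Otherwise, the level $u_k$ with the largest $\nu_k$ strictly beats $u_0$. The margin is then at least $2$, and the rent is at most

$$V^0_\nu(2)=V^0_\nu(1)-\tfrac12\Pi_\nu(2)\le V^0_\nu(1)-\tfrac54\Lambda|\nu|. \tag{12}$$

**A single cost distribution.** Number the penalty task $0$. Number the finitely many ladder tasks $1,\dots,I$, and multiply the masses of each by its probability. Let $B$ be the largest surplus level in any task, and set $b_k=(k+1)B$.

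Fix $\gamma\in(0,1)$. Place each atom of task $k$ with surplus $v$ at cost $b_k-v\in[kB,(k+1)B)$. Keep its metric value, and multiply its mass by $\gamma^{-k}$. Normalizing the total mass gives a distribution of $(C,X)$. Independently, let $b=b_k$ with probability proportional to $\gamma^k$.

Up to a common normalization, which we ignore, the event $b=b_k$ contributes three kinds of atoms:

- those of task $k$, with their masses unchanged;
- those of tasks $j<k$, at fixed surplus levels and with masses multiplied by $\gamma^{k-j}$;
- those of later tasks, which have nonpositive surplus and affect no utility.

Thus task $0$ is reproduced exactly, and the masses in every other task converge to their original values as $\gamma\to0$.

Apply the continuity argument of Appendix A with each atom treated as a separate value. It shows that rent is jointly upper semicontinuous in $(\nu,\gamma)$, including at $\gamma=0$, and that profit is continuous. The set $\{\nu\ge0:|\nu|=1\}$ is compact. So by Lemma 2, for small $\gamma$ the events $b=b_1,\dots,b_I$ together contribute

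$$\text{rent}\le\tfrac98\Lambda|\nu|\ \text{ for every }\nu,\qquad \Pi_{\rm con}\le12n,\qquad \Pi_{\rm rev}\ge nL/2. \tag{13}$$

**The agent's choice.** Let $R\ge0$ be the rent from these events under concealment, and define the linear function

$$\lambda(\nu)=V^0_\nu(1)+R|\nu|/n.$$

A message with equal coordinates has total rent exactly $\lambda(\nu)$. By (12) and (13), any other message has total rent at most $V^0_\nu(1)-\Lambda|\nu|/8<\lambda(\nu)$.

Summing over messages shows that every informative garbling is strictly worse for the agent than concealment. So every agent-optimal garbling is uninformative, and its welfare is at most

$$15\Lambda n+\tfrac98\Lambda n+12n=O(n).$$

On the other hand, $W_{\rm rev}\ge\Pi_{\rm rev}\ge nL/2$, and $L=\Theta(\sqrt{\log n})$. ∎
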